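# Replicable Reinforcement Learning with $\widetilde\Theta(SA+S^2)$ Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study replicable reinforcement learning, in which two runs that share a random seed but see independent data must return the same near-optimal policy. For episodic Markov decision processes with $S$ states and $A$ actions, the best bounds we know of are $\widetilde O(S^2A)$ from above and $\widetilde\Omega(SA+S^2)$ from below. We close this gap. At accuracy $\varepsilon$ and disagreement probability $\rho$, our algorithm Perturb-Screen-Confirm (PSC) uses $(SA+S^2/\rho^2)/\varepsilon^2$ episodes, up to logarithms and a polynomial in the horizon, and we prove a matching lower bound. With a generative model, a polynomial-time variant attains the optimal expected cost $(SA+S^2/\rho)/\varepsilon^2$, up to the same factors. The main idea comes from Bayesian best-arm identification: the shared seed supplies a prior under which few actions are nearly tied, and only those actions need precise estimates.

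## 1 Introduction

Replicability (Impagliazzo et al., 2022) is a strong form of stability for learning algorithms. When a replicable algorithm is rerun on fresh data with the same seed, it returns exactly the same answer with high probability. In reinforcement learning (RL), this lets a second laboratory check a published policy by repeating the experiment. The difficulty lies in actions of almost equal value. Either action is acceptable, yet both runs must pick the same one.

For short horizons, ordinary tabular RL needs about $SA$ episodes. Hopkins et al. (2025) give a replicable algorithm with $\widetilde O(S^2A)$ episodes. They show that this order is necessary under *parallel sampling*, where all state-action pairs are sampled equally often. For unrestricted episodic learners their lower bound is $\widetilde\Omega(S^2)$. This leaves a factor $\min\{S,A\}$ and the following question: *does the price of replicability multiply the number of actions, or is it paid only once?*

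Our starting point is the work of Huang, Hou and Tan (2026) on Bayesian best-arm identification. They show that the prior density of the top-two gap at zero governs the sampling cost. Their algorithm screens coarsely, reaches fine scales mainly near ties, and confirms with a fresh batch allocated according to the screen. Our problem has no prior, but adding seed-generated noise to the action values creates one that both runs share.

**Contributions.** The first two results hold up to logarithms and a polynomial in the horizon.

1. **An Additive Episodic Bound.** PSC is replicable and uses $(SA+S^2/\rho^2)/\varepsilon^2$ episodes. This is the main result.
2. **A Polynomial-Time Variant.** With a generative model, geometric screening has expected cost $(SA+S^2/\rho)/\varepsilon^2$.
3. **Matching Lower Bounds.** Both expressions are necessary for all adaptive learners, with no logarithmic loss.

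### 1.1 Related Work

**Replicable RL.** Karbasi et al. (2023) and Eaton et al. (2023) introduced the problem. The closest work is Hopkins et al. (2025), and we keep its outline: group states by reachability, choose actions backward in time, and round product distributions by correlated sampling. We replace both the exploration procedure and the action selection, since each must avoid a cost of $S^2A$. Backward action selection goes back to Bagnell et al. (2003).

**Replicable Estimation and Bandits.** Bun et al. (2023) and Kalavasis et al. (2023) obtain replicability from correlated sampling. Hopkins et al. (2024) prove a nearly quadratic lower bound for testing many coins, and show that adaptive stopping improves $\rho^{-2}$ to $\rho^{-1}$ in expectation. Esfandiari et al. (2023) and Komiyama et al. (2024) study replicable regret minimization.

**Perturbation and Smoothing.** Lemma 1 is the exponential-shift lemma of Miller et al. (2015). Chen and Ghahramani (2016) treat a perturbed maximum as a bandit problem, and Li et al. (2020) perturb rewards to separate actions. Our covering iteration is in the style of parallel packing algorithms (Young, 2001). The lower bound uses the integration by parts familiar from fingerprinting arguments (Dwork et al., 2015).

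## 2 Problem Formulation and Preliminaries

### 2.1 Model and Replicability Constraints

A Markov decision process (MDP) has disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ of $S$ states each, and $A\ge2$ actions. The initial state has an unknown law $\nu$ on $\mathcal S_1$. Playing $a$ at $s\in\mathcal S_h$ gives a random reward in $[0,1]$ and, if $h<H$, a next state with law $P(\cdot\mid s,a)$ on $\mathcal S_{h+1}$. Write $v(\pi)$ for the expected total reward of a policy $\pi$. Write $Q^\pi(s,a)$ for the expected return from playing $a$ at $s$ and then following $\pi$.

An *episodic* learner plays whole episodes. A *generative* learner queries any pair $(s,a)$ and receives one reward and next state. Both may adapt to past data, and both output a deterministic policy $\hat\pi$.

Let $\varepsilon,\delta,\rho\in(0,1/2]$. A learner is *$(\varepsilon,\delta,\rho)$-feasible* if, for every MDP,
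$$
\mathbb P\big(v(\hat\pi)<\max_\pi v(\pi)-\varepsilon\big)\le\delta,\qquad \mathbb P(\hat\pi\ne\hat\pi')\le\rho .
$$
Here $\hat\pi'$ comes from a second run with the same seed and independent data.

Let $\mathcal N_{\rm ep}$ be the least deterministic episode budget of a feasible episodic learner. Let $\mathcal N_{\rm gen}$ be the infimum, over feasible generative learners, of the worst-case expected number of queries.

Put $\ell:=C_0\log\frac{SAH}{\varepsilon\delta\rho}$ for a large universal constant $C_0$. We write $x\lesssim y$ if $x\le C(H\ell)^Cy$ for a universal constant $C$.

### 2.2 Near Ties and Shared Rounding

The *gap* of action $a$ in a score vector $x\in\mathbb R^A$ is $\max_{a'}x_{a'}-x_a$.

**Lemma 1 (Few Near Ties).** *Let $x_a=z_a+G_a$, where $z$ is fixed and the $G_a$ are independent standard exponentials. Let $N_c$ count the actions with gap at most $c$. Then $\mathbb P(N_c>k)\le(1-e^{-c})^k$ for every integer $k\ge1$.*

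In particular, the top-two gap is at most $c$ with probability at most $c$, whatever the number of actions.

Next let $u=(u_s)$ be a finite collection of nonzero vectors with nonnegative entries. Define a product law on tuples $o=(o_s)$ by
$$p_u(o):=\prod_s \frac{u_s(o_s)^2}{\|u_s\|_2^2}.$$
With independent standard exponentials $E_o$ taken from the seed, set $\mathrm{Round}(u):=\arg\min_o E_o/p_u(o)$. The output satisfies $u_s(o_s)>0$ for every $s$.

**Lemma 2 (Shared Rounding).** *If two calls use the same exponentials, independent of their inputs, then*
$$
\mathbb P\big(\mathrm{Round}(u)\ne\mathrm{Round}(\hat u)\big)\le4\Big(\sum_s\frac{\|u_s-\hat u_s\|_2^2}{\|u_s\|_2^2}\Big)^{1/2}.
$$

Both facts are standard. Appendix A gives short proofs.

## 3 Algorithm and Upper Bounds

### 3.1 Perturb-Screen-Confirm (PSC)

PSC first finds sets of states that it can visit often and that no policy is likely to leave. It then selects actions backward in time. The two runs must agree on these sets, but they may explore with different policies.

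**Calibration and Quantity Definitions.** Set
$$
p:=\lceil H\log A\rceil+1,\quad \gamma:=\frac1{pH},\quad J:=\Big\lceil\log_2\frac{14H^3}\varepsilon\Big\rceil,\quad t_j:=2^{-j},\quad T:=\Big\lceil\frac6\gamma\log\frac e{t_J}\Big\rceil,
$$
$$
R:=JHT+H,\quad k:=\lceil e^3\ell\rceil,\quad \eta:=\frac{\rho}{128R\sqrt{Sk}},\quad \lambda_j:=\frac{\varepsilon}{28H^2J(\ell+2)t_j}.
$$
Then $p,J,T,R,k\lesssim1$, $\eta^{-2}\lesssim S/\rho^2$, and $1/t_j\lesssim1/\varepsilon$ for $j\le J$. The algorithm makes $R$ calls to Round, each with its own part of the seed.

A *request* at $(s,a)$ asks for a fresh next state, or for a fresh return under a specified continuation policy. A list of requests in one layer is served using a roll-in policy. Each episode follows that policy to the layer and answers the next open request at the state reached.

Every batch has a fixed number of episodes, given in Appendices B and C. If a request remains open or a step is undefined, PSC outputs a default policy.

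**Soft Reachability.** Fix $t\in\{t_1,\dots,t_J\}$ and put $\theta:=t/S$. Suppose that sets $K_i\subseteq\mathcal S_i$ have been built for $i<h$. Call their elements *interior*, and call all other states of layers $1,\dots,h$ *terminal*.

Given payoffs $y\in[t/2,1]^{\mathcal S_h}$, set $V=y$ on $\mathcal S_h$ and $V=t$ on the other terminal states. At interior states define
$$
Q(s,a):=\sum_{s'}P(s'\mid s,a)V(s'),\quad V(s):=\|Q(s,\cdot)\|_p,\quad w(s,a):=\Big(\frac{Q(s,a)}{V(s)}\Big)^{p-1}. \tag{1}
$$
The *flow* into a terminal state $s$ is
$$
\mu_y(s):=\sum\nu(s_1)\prod_{i<r}w(s_i,a_i)P(s_{i+1}\mid s_i,a_i). \tag{2}
$$
The sum runs over paths $(s_1,a_1,\dots,s_r)$ with $s_r=s$ whose earlier states are interior.

**Flow Estimation.** The subroutine $\mathrm{Estimate}(y)$ computes values $\hat V$, starting from $\hat V=V$ on terminal states. Let $\zeta:=\eta/(5H^2)$ and $b:=\lceil16/(\gamma t)\rceil$, and let $C_1$ be a large universal constant. An *$r$-product* at $(s,a)$ is a product of $r$ averages of $\hat V(s')$, each over $b$ fresh requests.

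Steps 1 and 2 are performed for $i=h-1,\dots,1$, at every $s\in K_i$. Step 3 follows.

1. *Screen.* For each $a$, let $\bar Q(s,a)$ be the average of $\hat V(s')$ over $n_0:=\lceil C_1\ell/(t\gamma^2)\rceil$ requests. Define a randomized policy by $\beta(a\mid s)\propto\bar Q(s,a)^{p-1}$.
2. *Confirm.* Draw $m:=\lceil C_1\ell/\zeta^2\rceil$ actions from $\beta(\cdot\mid s)$. For each draw $a$, divide a $p$-product by $\beta(a\mid s)$. Let $\hat V(s)^p$ be the median of means of these numbers.
3. *Reweight.* Play $N:=\lceil C_1\ell/(\theta\eta^2)\rceil$ episodes with $\beta$. An episode that reaches layer $h$ through interior states receives the weight
$$Z:=\prod_{i<h}\frac{\text{a fresh }(p-1)\text{-product at }(s_i,a_i)}{\hat V(s_i)^{p-1}\,\beta(a_i\mid s_i)} .$$
Other episodes have $Z=0$. For $s\in\mathcal S_h$, let $\hat\mu(s)$ be the median of means of $Z\,\mathbb 1\{s_h=s\}$.

**Covering Phase.** For each $t=t_j$ and each $h=1,\dots,H$, start from $y\equiv1$ and repeat the following $T$ times.

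1. Call $\mathrm{Estimate}(y)$ to obtain $\hat\mu$ and $\beta$.
2. Let $\chi(x):=\min\{1,(x/\theta-1)_+\}$. Apply Round to the vectors $\hat u_s=\big(1-\chi(\hat\mu(s)),\chi(\hat\mu(s))\big)$, $s\in\mathcal S_h$. Let $B$ be the set of states that receive the second coordinate.
3. Multiply $y(s)$ by $e^{-\gamma}$ for every $s\in B$ with $y(s)>t$.

Let $K_h=K_h^{(j)}$ be the union of the $T$ sets $B$. Let $\omega_h=\omega_h^{(j)}$ be the uniform mixture of the $T$ policies $\beta$. It is the roll-in policy for requests in $K_h$.

The *level* of $s\in\mathcal S_h$ is the least $j$ with $s\in K^{(j)}_h$, and is infinite if there is none.

**Selection Phase.** For $h=H,\dots,1$, suppose that $\hat\pi$ is defined on the later layers. States of infinite level receive action 1. At a state $s\in\mathcal S_h$ of level $j$, put $\lambda=\lambda_j$ and define the *scores*
$$
x_s(a):=Q^{\hat\pi}(s,a)/\lambda+G(s,a), \tag{3}
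$$
where the $G(s,a)$ are independent standard exponentials from the seed. To estimate a score *to accuracy $\alpha$*, average $\lceil H^2\ell/(2\lambda^2\alpha^2)\rceil$ fresh returns. By Hoeffding's inequality, the error exceeds $\alpha$ with probability at most $2e^{-\ell}$.

1. *Screen.* Estimate all scores to accuracy $1/2$. Shortlist the actions with estimated gap at most 2. Output the default policy if a shortlist has more than $k$ actions.
2. *Confirm.* Estimate the shortlisted scores to accuracy $\eta$. Let $\hat g_s(a)$ be the resulting gaps within the shortlist. Put $\hat u_s(a):=(1-\hat g_s(a))_+$ on the shortlist and $\hat u_s(a):=0$ elsewhere.
3. *Round.* One call to Round assigns actions to all finite-level states of the layer.

**Generative Variant.** Omit the covering phase and use (3) at every state, with $\lambda:=\varepsilon/(H(\ell+1))$. Let $d_j:=2^{-j}$ and $j^*:=\lceil\log_2(4SH/\rho)\rceil$.

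At stage $j=0,\dots,j^*$, estimate the surviving scores to accuracy $d_j/4$ and keep those within $d_j/2$ of the empirical leader. Choose the leader when one action remains or stage $j^*$ ends.

**Computation.** Round takes time exponential in $S$. All other steps take polynomial time, and the generative variant does not use Round.

### 3.2 Feasibility and Upper Bounds

**Theorem 1 (Guarantees for PSC).** *Let $\varepsilon,\delta,\rho\in(0,1/2]$.*

*(i) (**Episodic access**) PSC is $(\varepsilon,\delta,\rho)$-feasible, with a deterministic episode budget*
$$n\lesssim\frac1{\varepsilon^2}\Big(SA+\frac{S^2}{\rho^2}\Big).$$

*(ii) (**Generative access**) The generative variant is $(\varepsilon,\delta,\rho)$-feasible. On every MDP its expected number of queries is*
$$O\Big(\frac{H^6\ell^3}{\varepsilon^2}\Big(SA+\frac{HS^2}\rho\Big)\Big).$$

For fixed horizon, the theorem has three consequences.

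- **Many actions: replicability is nearly free.** If $A\ge S/\rho^2$, the cost is that of ordinary RL up to logarithms.
- **Adaptivity helps polynomially.** When $A=S$, PSC uses $\widetilde O(S^2)$ episodes. Parallel sampling needs $\widetilde\Omega(S^3)$ samples by Hopkins et al. (2025).
- **Best-arm identification.** For $S=H=1$, an $\varepsilon$-good arm can be found replicably with $\widetilde O((A+\rho^{-2})/\varepsilon^2)$ pulls, or with $\widetilde O((A+\rho^{-1})/\varepsilon^2)$ pulls in expectation.

*Proof Sketch.* By Lemma 2, rounding $S$ decisions at once requires precision about $\rho/\sqrt S$, hence about $S/\rho^2$ samples per estimated quantity. We must therefore estimate only $\widetilde O(1)$ quantities per state this precisely.

In the selection phase, Lemma 1 leaves $O(\ell)$ shortlisted actions. Shortlists may differ between runs, but only in actions whose exact rounding weight is zero.

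In the covering phase, only state values and flows need high precision. The screen determines $w$ to within a constant factor. Importance sampling with unbiased products then estimates the sums over actions, with variance independent of $A$. The $p$-norm makes the flows change slowly, so $T\lesssim1$ iterations suffice. Appendices B and C give the full proof.

## 4 Lower Bounds

The next bounds hold for every adaptive randomized learner.

**Theorem 2 (Impossibility).** *There is a universal constant $c>0$ such that the following hold for all $S,H\ge1$, $A\ge2$ and $\varepsilon,\delta,\rho\le1/64$.*

*(i) (**Episodic access**) $\mathcal N_{\rm ep}\ge c\,(SA+S^2/\rho^2)/\varepsilon^2$.*

*(ii) (**Generative access**) $\mathcal N_{\rm gen}\ge c\,(SA+S^2/\rho)/\varepsilon^2$.*

*Proof Sketch.* The term $SA/\varepsilon^2$ is classical. For the other term, draw the signed gap at each state from a flat prior and fix the seed. Accuracy forces the most likely output to change as the gaps vary. At each change the learner is undecided between outputs, and replicability gives such instances prior mass $O(\rho)$. The output probabilities must therefore have large derivatives, which requires many samples. See Appendix D.

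**Corollary 3 (Optimality of PSC).** *For $\varepsilon,\delta,\rho\le1/64$, up to factors polynomial in $H$ and $\ell$,*
$$
\mathcal N_{\rm ep}\asymp\frac{SA+S^2/\rho^2}{\varepsilon^2},\qquad \mathcal N_{\rm gen}\asymp\frac{SA+S^2/\rho}{\varepsilon^2}.
$$

## 5 Conclusion

Up to logarithms and horizon factors, the cost of replicable tabular RL is the cost of ordinary learning plus a term that does not depend on the number of actions.

Three questions remain. The power of $H$ in Theorem 1(i) is large and has not been optimized, so earlier bounds can be smaller when $H$ is large and $A$ is small. We do not know whether the episodic rate is attainable in polynomial time. We also do not know whether an episodic learner can attain the rate of Theorem 1(ii) in expectation.

## References

- Bagnell, J. A., Kakade, S., Ng, A. Y., and Schneider, J. (2003). Policy search by dynamic programming. *NeurIPS*.
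- Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*.
- Chen, Y. and Ghahramani, Z. (2016). Scalable discrete sampling as a multi-armed bandit problem. *ICML*.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.
- Eaton, E., Hussing, M., Kearns, M., and Sorrell, J. (2023). Replicable reinforcement learning. *NeurIPS*.
- Esfandiari, H., Kalavasis, A., Karbasi, A., Krause, A., Mirrokni, V., and Velegkas, G. (2023). Replicable bandits. *ICLR*.
- Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. (2024). Replicability in high dimensional statistics. *FOCS*.
- Hopkins, M., Liu, S., Ye, C., and Yoshida, Y. (2025). From generative to episodic: Sample-efficient replicable reinforcement learning. arXiv preprint.
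- Huang, Y., Hou, Y., and Tan, V. Y. F. (2026). Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- Kalavasis, A., Karbasi, A., Moran, S., and Velegkas, G. (2023). Statistical indistinguishability of learning algorithms. *ICML*.
- Karbasi, A., Velegkas, G., Yang, L. F., and Zhou, F. (2023). Replicability in reinforcement learning. *NeurIPS*.
- Komiyama, J., Ito, S., Yoshida, Y., and Koshino, S. (2024). Replicability is asymptotically free in multi-armed bandits. arXiv preprint.
- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- Miller, G. L., Peng, R., Vladu, A., and Xu, S. C. (2015). Improved parallel algorithms for spanners and hopsets. *SPAA*.
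- Young, N. E. (2001). Sequential and parallel algorithms for mixed packing and covering. *FOCS*.

## Appendix A. Near Ties, Rounding, and Requests

**Proof of Lemma 1.** We may assume $k<A$. Condition on the set $I$ of the $k$ highest-scoring actions and on all scores outside $I$. Let $x^\circ$ be the largest score outside $I$. By memorylessness, the scores in $I$ are independent, each distributed as $\max\{x^\circ,z_a\}$ plus a standard exponential. The event $N_c>k$ requires all of them to be at most $x^\circ+c$. This has probability at most $(1-e^{-c})^k$. ∎

**Proof of Lemma 2.** Write $q=p_u$ and $\hat q=p_{\hat u}$, and let $d$ be their total variation distance. For $o$ in both supports, both calls return $o$ with probability
$$
\Big(\sum_{o'}\max\Big\{\frac{q(o')}{q(o)},\frac{\hat q(o')}{\hat q(o)}\Big\}\Big)^{-1}\ge\frac{\min\{q(o),\hat q(o)\}}{1+d}.
$$
So the calls agree with probability at least $(1-d)/(1+d)\ge1-2d$.

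By Cauchy–Schwarz, $d\le\|\sqrt q-\sqrt{\hat q}\|_2$, and the square of this norm is subadditive over product laws. Finally,
$$\Big\|\frac{u_s}{\|u_s\|_2}-\frac{\hat u_s}{\|\hat u_s\|_2}\Big\|_2\le\frac{2\|u_s-\hat u_s\|_2}{\|u_s\|_2}.\qquad∎$$

**Lemma 3 (Serving Requests).** *Fix a list with $n(s)$ requests at each state $s$ of one layer. Suppose the roll-in policy reaches $s$ with probability $q(s)$. If $Mq(s)\ge2n(s)+8\ell$ whenever $n(s)>0$, then $M$ episodes serve the list, except with probability $Se^{-\ell}$.*

**Proof.** The number of visits to $s$ is binomial. By the Chernoff bound, it falls below half its mean with probability at most $e^{-Mq(s)/8}\le e^{-\ell}$. Take a union bound over $s$. ∎

Each list is fixed before it is served. By the Markov property, we may generate independent answers to all its requests in advance. We analyze the estimators on these answers and count a failure of service as a separate bad event.

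We also use the standard median-of-means bound. Given $n\ge C\ell$ i.i.d. variables with variance at most $\sigma^2$, the median of $\lceil8\ell\rceil$ block means has error at most $\sigma\sqrt{C\ell/n}$, except with probability $e^{-\ell}$. Here $C$ is universal.

## Appendix B. Analysis of the Covering Phase

### B.1 The Potential

Define $F(y):=\sum_s\nu(s)V(s)$. Equation (1) and Hölder's inequality give, at interior states,
$$
\sum_aw(s,a)Q(s,a)=V(s),\qquad \|w(s,\cdot)\|_{p/(p-1)}=1,\qquad \sum_aw(s,a)\le A^{1/p}\le e^{1/H}. \tag{4}
$$
Also $\max_aQ(s,a)\le V(s)\le e^{1/H}\max_aQ(s,a)$. Iterating over the layers yields
$$
\frac t2\le V\le e,\qquad F(y)=\sum_{s\text{ terminal}}\mu_y(s)V(s),\qquad \sum_{s\text{ terminal}}\mu_y(s)\le e. \tag{5}
$$

**Lemma 4 (Descent).** *Suppose that, in each of the $T$ iterations, $B$ contains every $s\in\mathcal S_h$ with $\mu_y(s)\ge3\theta$. Then every policy satisfies*
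$$\mathbb P(s_i\in K_i\text{ for all }i<h,\ s_h\notin K_h)\le7t.$$

**Proof.**

**Step 1: Flows Change Slowly.** Let $y'$ be the update of $y$, and mark its associated quantities by primes. Since $\gamma\le1/2$, we have $y'\ge t/2$. Also $e^{-\gamma}y\le y'\le y$. By monotonicity and homogeneity, the same comparison holds for $V'$ and $Q'$. Hence $w'\ge e^{-1/H}w$ and $\mu_{y'}\ge\mu_y/e$.

**Step 2: The Potential Contracts.** Hölder's inequality and (4) give $V(s)\ge\sum_aw'(s,a)Q(s,a)$. Iterating gives $F(y)\ge\sum_{s\text{ terminal}}\mu_{y'}(s)V(s)$. Subtract the identity (5) for $y'$ and use $1-e^{-\gamma}\ge\gamma/2$:
$$
F(y)-F(y')\ge\sum_{s\in\mathcal S_h}\mu_{y'}(s)\big(y(s)-y'(s)\big)\ge\frac\gamma6\sum_{s\text{ updated}}\mu_y(s)y(s).
$$
A terminal state that is not updated either has $V(s)\le t$ or lies in $\mathcal S_h\setminus B$. The first kind contributes at most $et$ to $F(y)$, and the second at most $3\theta S=3t$. The last sum is therefore at least $F(y)-6t$, and
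$$(F(y')-6t)_+\le(1-\gamma/6)\,(F(y)-6t)_+ .$$

**Step 3: The Final Payoffs.** Initially $F\le e$, so the choice of $T$ gives $F\le7t$ at the end. States of $\mathcal S_h\setminus K_h$ still have $y=1$. Since $V\ge\max_aQ$ at interior states and $V\ge0$, the final value of $F$ bounds the stated probability for every policy. ∎

### B.2 Accuracy of the Flow Estimates

**Lemma 5 (Flow Estimation).** *Suppose that $\omega_i$ reaches each state of $K_i$ with probability at least $\theta/(15T)$, for all $i<h$. Then $\mathrm{Estimate}(y)$ can be run with a fixed number $\lesssim St^{-2}(A+\eta^{-2})$ of episodes. Except with probability $O(HSAe^{-\ell})$, all its requests are served and*
$$
\beta(a\mid s)\ge e^{-2/H}w(s,a)\ \text{ at interior states},\qquad |\hat\mu-\mu_y|\le\eta(\mu_y+\theta)\ \text{ on }\mathcal S_h. \tag{6}
$$

**Proof.** We show by backward induction that
$$|\log(\hat V/V)|\le(h-i)\zeta/p\quad\text{on layer }i. \tag{7}$$
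This is trivial on terminal states, and the right side is always at most $\gamma/4$.

Assume (7) on layer $i+1$ and condition on the past. Put $\tilde Q(s,a):=\sum_{s'}P(s'\mid s,a)\hat V(s')$. Then $|\log(\tilde Q/Q)|\le(h-i-1)\zeta/p$. By (5), $\hat V\in[t/4,4]$ on layer $i+1$.

**Step 1: Screening.** The multiplicative Chernoff bound gives $|\log(\bar Q/\tilde Q)|\le\gamma/4$, except with probability $2e^{-\ell}$ per pair. Hence $(\bar Q/Q)^{p-1}\in[e^{-1/(2H)},e^{1/(2H)}]$. Normalizing and using (4),
$$\beta(a\mid s)\ge e^{-1/H}\frac{w(s,a)}{\sum_{a'}w(s,a')}\ge e^{-2/H}w(s,a).$$

**Step 2: Products.** One draw of $\hat V(s')$ has variance at most $4\tilde Q\le16\tilde Q^2/t$. An average of $b$ draws thus has second moment at most $(1+\gamma)\tilde Q^2$. By independence, an $r$-product with $r\le p$ has mean $\tilde Q^r$ and second moment at most $e^{1/H}\tilde Q^{2r}$.

**Step 3: Confirmation.** The $m$ confirmation variables at $s$ are i.i.d. with mean $D:=\sum_a\tilde Q(s,a)^p$. We have $Q^p\le wV^p$ and $(\tilde Q/Q)^p\in[e^{-1/4},e^{1/4}]$. Step 1 therefore gives
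$$\frac{\tilde Q(s,a)^p}{\beta(a\mid s)}\le e^{9/4}V(s)^p\le e^{5/2}D.$$
By Step 2, their second moment is at most $e\sum_a\tilde Q^{2p}/\beta\le e^4D^2$. The median-of-means bound gives $|\log(\hat V(s)^p/D)|\le\zeta$, except with probability $e^{-\ell}$.

Since $|\log(D^{1/p}/V(s))|\le(h-i-1)\zeta/p$, this proves (7) on layer $i$.

**Step 4: Reweighting.** Condition on $\hat V$ and $\beta$ in all layers, and put $\tilde w:=(\tilde Q/\hat V)^{p-1}$. By (7), $|\log(\tilde w/w)|\le2H\zeta$.

The $N$ variables $Z\mathbb 1\{s_h=s\}$ are i.i.d. Their mean $\tilde\mu(s)$ is the path sum (2) with $\tilde w$ in place of $w$. Each term changes by a factor within $e^{\pm2H^2\zeta}=e^{\pm2\eta/5}$, so $|\tilde\mu-\mu_y|\le\eta\mu_y/2$.

By Step 2, their second moment is at most the path sum with $w$ replaced by $e^{1/H}\tilde w^2/\beta$. By Step 1, this factor is at most $e^{3/H+4H\zeta}w\le e^{4/H}w$. The second moment is thus at most $e^4\mu_y(s)$. Except with probability $e^{-\ell}$ per state,
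$$|\hat\mu(s)-\tilde\mu(s)|\le\frac\eta2\sqrt{\theta\mu_y(s)}\le\frac\eta2\big(\mu_y(s)+\theta\big).$$
This proves (6).

**Step 5: Cost.** Screening makes $An_0\lesssim A/t$ requests per state, and confirmation makes $mpb\lesssim\eta^{-2}/t$. By Lemma 3, a list with at most $n$ requests per state is served by $\lceil15T(2n+8\ell)/\theta\rceil$ episodes of $\omega_i$.

For reweighting, let $q(s)$ be the probability that $\beta$ reaches $s\in K_i$ through interior states. A binomial variable $X$ satisfies $\mathbb E2^X\le e^{\mathbb EX}$, so $\mathbb P(X>2\mathbb EX+2\ell)\le e^{-\ell}$. Outside this event, there are at most $pb(2Nq(s)+2\ell)$ requests at $s$.

We serve them with the equal mixture of $\beta$ and $\omega_i$, which reaches $s$ with probability at least $q(s)/2+\theta/(30T)$. By Lemma 3, it suffices to use $\lceil pb(8N+360\ell T/\theta)\rceil$ episodes per layer.

All these counts are $\lesssim St^{-2}(A+\eta^{-2})$. A union bound completes the proof. ∎

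### B.3 Consequences for the Cover

**Lemma 6 (Accurate Iterations).** *Suppose that (6) holds in an iteration. Then $B$ contains every $s\in\mathcal S_h$ with $\mu_y(s)\ge3\theta$, and $\beta$ reaches each state of $B$ with probability at least $\theta/15$. Moreover, replacing $\hat\mu$ by $\mu_y$ changes the output of Round with conditional probability at most $32\eta\sqrt S$.*

**Proof.** Note that $\eta\le1/4$. If $\mu_y(s)\ge3\theta$, then $\hat\mu(s)\ge2\theta$. Both values of $\chi$ equal one, and $s\in B$.

If $\mu_y(s)<\theta/2$, then $\hat\mu(s)\le\theta$ and $s\notin B$. Hence, by (2) and (6), $\beta$ reaches each $s\in B$ with probability at least $e^{-2}\theta/2\ge\theta/15$.

If $\mu_y(s)<3\theta$, the two values of $\chi$ differ by at most $4\eta$. For the exact vectors $u_s$, we therefore have $\|u_s-\hat u_s\|_2^2\le32\eta^2$ and $\|u_s\|_2^2\ge1/2$ at every state. Apply Lemma 2. ∎

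If (6) holds in all $T$ iterations for layer $h$, then $\omega_h$ reaches each state of $K_h$ with probability at least $\theta/(15T)$. This supplies the hypothesis of Lemma 5 for the next layer. For $h=1$ that hypothesis is empty.

When all calls satisfy (6), summing Lemma 4 over the first layer of exit gives
$$
\mathbb P_\pi\big(s_h\notin K_h^{(j)}\big)\le7Ht_j\qquad\text{for all }\pi,h,j. \tag{8}
$$

## Appendix C. Proof of Theorem 1

### C.1 Episodic Access

**Step 1: The Good Event.** Let $\mathcal E$ be the event that:

- all requests are served, and every call to Estimate satisfies (6);
- all score estimates meet their accuracy;
- every $G(s,a)$ is at most $\ell$;
- each finite-level state has at most $k$ actions with gap at most 3.

The values $Q^{\hat\pi}(s,\cdot)$ and the level of $s$ are determined before $G(s,\cdot)$ is used. By Lemma 1, the last condition fails at $s$ with probability at most $(1-e^{-3})^k\le e^{-\ell}$.

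Considering the first failure gives $\mathbb P(\mathcal E^c)=O(RHSAe^{-\ell})$. The number $R$ is bounded by a polynomial in $H$, $\log A$ and $\log(1/\varepsilon)$. For large $C_0$, it follows that $\mathbb P(\mathcal E^c)\le\min\{\delta,\rho/4\}$.

**Step 2: The Shortlists.** Suppose no failure has occurred before the Round call for layer $h$ of the selection phase. Let $g_s(a)$ be the true gaps of (3), and set $u_s(a):=(1-g_s(a))_+$.

The shortlist contains every action with $g_s(a)\le1$, and only actions with $g_s(a)\le3$. It therefore contains the best action and has at most $k$ elements. Both $u_s$ and $\hat u_s$ vanish off the shortlist, and they differ by at most $2\eta$ in each coordinate on it.

Since $\|u_s\|_2\ge1$, Lemma 2 shows that replacing $\hat u$ by $u$ changes the output with conditional probability at most $8\eta\sqrt{Sk}$.

**Step 3: Replicability.** Define an *ideal run* by giving every Round call the exact vectors $u_s$, computed from $\mu_y$ or from the true scores. These vectors depend only on the MDP, the variables $G$, and the outputs of earlier Round calls. The ideal output is therefore a function of the MDP and the seed.

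Consider a Round call in a real run, and suppose that no failure and no disagreement with the ideal run has occurred so far. The exponentials of this call are independent of everything before it. By Lemma 6 and Step 2, the call disagrees with the ideal one with probability at most $32\eta\sqrt{Sk}=\rho/(4R)$.

The real output thus differs from the ideal one with probability at most $\rho/4+\mathbb P(\mathcal E^c)\le\rho/2$. Two runs with the same seed have the same ideal output, so they differ with probability at most $\rho$.

**Step 4: Accuracy.** On $\mathcal E$, the action chosen at a state of level $j$ has $\hat u_s(a)>0$, so its gap is at most $1+2\eta\le2$. Since $0\le G\le\ell$,
$$\max_aQ^{\hat\pi}(s,a)-Q^{\hat\pi}(s,\hat\pi(s))\le(\ell+2)\lambda_j.$$
At states of infinite level, the left side is at most $H$.

Let $\pi^\star$ be an optimal policy. By (8), under $\pi^\star$ the state $s_h$ has level $j\ge2$ with probability at most $14Ht_j$. The same bound is trivial for $j=1$. Infinite level has probability at most $7Ht_J$. Telescoping along a trajectory of $\pi^\star$ gives
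$$
v(\pi^\star)-v(\hat\pi)=\sum_{h=1}^H\mathbb E_{\pi^\star}\big[Q^{\hat\pi}(s_h,\pi^\star(s_h))-Q^{\hat\pi}(s_h,\hat\pi(s_h))\big]. \tag{9}
$$
The right side is at most $14H^2(\ell+2)\sum_{j\le J}t_j\lambda_j+7H^3t_J\le\varepsilon$.

**Step 5: Cost.** There are $JHT\lesssim1$ calls to Estimate, each with $1/t\lesssim1/\varepsilon$. By Lemma 5, they use $\lesssim S(A+\eta^{-2})/\varepsilon^2$ episodes.

In the selection phase, a state of level $j$ needs $\lesssim(A+\eta^{-2})(1+t_j^2/\varepsilon^2)$ requests. We serve each layer and level separately with $\omega_h^{(j)}$, using the batch size from Step 5 of Lemma 5. The number of episodes is
$$\lesssim\frac S{t_j}(A+\eta^{-2})\Big(1+\frac{t_j^2}{\varepsilon^2}\Big)\lesssim\frac{S(A+\eta^{-2})}{\varepsilon^2}.$$
Summing over layers and levels and using $\eta^{-2}\lesssim S/\rho^2$ proves (i). ∎

### C.2 Generative Access

**Step 1: Feasibility.** Suppose all estimates at a state are accurate. Then the action with the highest score always survives, and every survivor of stage $j$ has gap at most $d_j$. The chosen action therefore has gap at most 1. It is the exact maximizer unless the top-two gap is at most $d_{j^*}$.

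For large $C_0$, all estimates are accurate and all $G(s,a)\le\ell$, except with probability $\min\{\delta,\rho/4\}$. On this event, (9) bounds the loss by $H(\ell+1)\lambda=\varepsilon$.

Define the ideal run by taking exact maximizers. By Lemma 1, some state has top-two gap at most $d_{j^*}$ with probability at most $SHd_{j^*}\le\rho/4$. Each run thus equals the ideal run with probability at least $1-\rho/2$.

**Step 2: Expected Cost.** For $d\le1$, Lemma 1 gives
$$
\mathbb E\big[N_d\mathbb 1\{N_d\ge2\}\big]\le2\,\mathbb E[N_d-1]\le2(e^d-1)\le4d.
$$
With accurate estimates, stage $j\ge1$ samples at most $N_{d_{j-1}}\mathbb 1\{N_{d_{j-1}}\ge2\}$ actions. The expected number of returns used at one state on this event is therefore
$$
O\Big(\frac{H^2\ell}{\lambda^2}\Big(A+\sum_{j=1}^{j^*}\frac{d_{j-1}}{d_j^2}\Big)\Big)=O\Big(\frac{H^2\ell}{\lambda^2}\Big(A+\frac{SH}\rho\Big)\Big).
$$
An inaccurate estimate at this state has probability at most $2A(j^*+1)e^{-\ell}$. The number of returns is always $O(A4^{j^*}H^2\ell/\lambda^2)$, so this event contributes $O(H^2\ell/\lambda^2)$ for large $C_0$.

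There are $SH$ states, and each return costs at most $H$ queries. This proves (ii). ∎

## Appendix D. Proofs of the Lower Bounds

Take $\nu$ uniform, fix all transitions, and let rewards vanish after the first layer. On these instances, a generative learner can simulate an episode with one query, drawing the initial state privately. We therefore allow generative learners private randomness in addition to the seed.

Put $\Delta:=16\varepsilon\le1/4$. Let $\tau$ be the number of queries, and suppose that a feasible learner has $\mathbb E\tau\le n$ on every instance. In both families below, the loss $\max_\pi v(\pi)-v(\hat\pi)$ is always at most $\Delta$.

### D.1 The Cost of Finding Good Actions

Independently at each state, declare the state *null* with probability $1/2$, and otherwise choose a uniformly random special action. Special actions have Bernoulli$(1/2+\Delta)$ rewards, and all others have Bernoulli$(1/2)$ rewards.

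Let $n_s$ be the expected number of queries at $s$ under this prior, so that $\sum_sn_s\le n$. Given that $s$ is null, this expectation is at most $2n_s$.

Making action $a$ special at a null state has relative entropy at most $4\Delta^2$ per query of $(s,a)$. Apply the chain rule and Pinsker's inequality, and average over $a$ and the other states. Given that $s$ is not null, the learner chooses the special action with probability at most
$$\frac1A+2\Delta\sqrt{n_s/A}.$$
By concavity, the expected loss is at least $\frac\Delta2\big(\frac12-2\Delta\sqrt{n/(SA)}\big)$. Feasibility bounds it by $\varepsilon+\delta\Delta\le\Delta/8$. Hence
$$n\ge\frac{SA}{64\Delta^2}. \tag{10}$$

### D.2 The Cost of Agreement

**Step 1: A Flat Prior.** Truncate the learner after $\lceil2n/\min\{\delta,\rho\}\rceil$ queries. By Markov's inequality, it now has error probability at most $2\delta$ and disagreement probability at most $2\rho$.

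Draw $x$ uniformly from $[-1,1]^S$. At state $s$, action 1 has Bernoulli$(1/2+\Delta x_s)$ rewards, and the other actions pay $1/2$. Put $o_s=1$ if $\hat\pi(s)=1$, and $o_s=-1$ otherwise. The loss equals $\frac\Delta{2S}\sum_s(|x_s|-x_so_s)$, and its expectation is at most $\varepsilon+2\delta\Delta$. Thus
$$\mathbb E\sum_sx_so_s\ge S\Big(\frac38-4\delta\Big). \tag{11}$$

**Step 2: Keep Only the Most Likely Output.** Fix the seed, and let $q_o(x)$ be the probability of the sign vector $o$. It is a polynomial in $x$, because $\tau$ is bounded. Define $D(x):=1-\sum_oq_o(x)^2$. Then $D\ge1-\max_oq_o$, and $\mathbb ED\le2\rho$ when we average over the seed and $x$.

Let $\psi(z):=\min\{1,(4z-2)_+\}$ and
$$f_s(x):=\sum_oo_s\,\psi(q_o(x)).$$
At most one term of this sum is nonzero. If $\max_oq_o\ge3/4$, then $\sum_o|\psi(q_o)-q_o|=2(1-\max_oq_o)$. Otherwise that sum is at most 2 and $D\ge1/4$. In both cases it is at most $8D$. Hence (11) gives
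$$\mathbb E\sum_sx_sf_s(x)\ge S\Big(\frac38-4\delta-16\rho\Big)\ge\frac S{16}. \tag{12}$$

**Step 3: Bound the Derivatives.** Let $\bar\tau$ be the expectation of $\tau$ given $x$ and the seed. Fix a direction $\sigma\in\{-1,1\}^S$. The derivative of the log-likelihood of the observations in direction $\sigma$ is a stopped martingale. Each increment has conditional variance at most $\Delta^2/(\frac14\cdot\frac34)\le6\Delta^2$.

The derivative $\sigma\cdot\nabla q_o$ is the expectation of this martingale times the indicator of output $o$. Cauchy–Schwarz, followed by maximization over $\sigma$, gives
$$\|\nabla q_o\|_1\le\Delta\sqrt{6\bar\tau}.$$

**Step 4: Integrate over the Undecided Instances.** Let $\mathcal U$ be the event that some $q_o(x)$ lies in $(1/2,3/4)$. On $\mathcal U$ we have $D\ge1/4$, so $\mathbb P(\mathcal U)\le8\rho$.

The functions $f_s$ are Lipschitz. By Step 3, almost everywhere,
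$$\sum_s|\partial_sf_s|\le4\Delta\sqrt{6\bar\tau}\,\mathbb 1_{\mathcal U}.$$
Integration by parts in (12) now yields
$$
\frac S{16}\le\mathbb E\sum_s\frac{1-x_s^2}2\,\partial_sf_s\le5\Delta\,\mathbb E\big[\mathbb 1_{\mathcal U}\sqrt{\bar\tau}\big].
$$

If $\tau\le n$ surely, the right side is at most $40\Delta\rho\sqrt n$, so $n=\Omega(S^2/(\rho^2\varepsilon^2))$. If only $\mathbb E\tau\le n$, Cauchy–Schwarz bounds it by $5\Delta\sqrt{8\rho n}$, so $n=\Omega(S^2/(\rho\varepsilon^2))$. Together with (10), these prove both parts of Theorem 2. ∎

Corollary 3 follows by combining Theorems 1 and 2.
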